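# Negative Association of Regrouped Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration bounds for the missing mass use negative association of the sample counts to compare moment generating functions. We show that in large samples this step can be reversed. For generic symbol probabilities, a rational linear regrouping of the counts is negatively associated exactly when it passes one test on its moment generating function and one on its support. We apply this to the "absorption" of bins and to sums of Rayleigh vectors, and prove a parallel criterion for positive association.

## 1 Introduction

### 1.1 Regrouping Problem

Let $Y_1,\dots,Y_n$ be independent draws from positive probabilities $p=(p_1,\dots,p_m)$, and let $N_j$ count the occurrences of the symbol $j$. Bounds on the missing mass $M=\sum_j p_j\mathbb I(N_j=0)$ start from the fact that the counts are *negatively associated* [3, 6, 11]. A random vector $T$ is negatively associated (NA) if
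$$\mathbf{Cov}(f(T),g(T))\le 0$$
for all nondecreasing $f,g$ that depend on disjoint sets of coordinates. What the bounds actually use is a consequence for moment generating functions (MGFs):
$$\mathbf E\,e^{\theta\cdot T}\le\prod_i\mathbf E\,e^{\theta_iT_i}\qquad\text{for }\theta\ge0\text{ and for }\theta\le0.\tag{1}$$

Khanloo and Haffari [10] proposed to regroup the bins first, so that their weights become comparable. Skorski [17] formalized their *absorption* step as
$$W_{n,i}=N_i+\frac{N_m}{m-1},\qquad i=1,\dots,m-1,\tag{2}$$
and pointed out that their argument does not show these counts to be NA. He did not decide whether they are. We ask the general question: *which linear regroupings of the counts are negatively associated?*

Fix a $d\times m$ matrix $L$ with columns $\ell_1,\dots,\ell_m$, where $d\ge2$ and no row is constant, and put
$$W_n=LN=\ell_{Y_1}+\dots+\ell_{Y_n},\qquad X=W_1 .$$
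Every sum of IID vectors with finite support has this form, once constant coordinates are dropped.

The known sufficient condition is that a single draw $X$ is NA [9]. A necessary condition is that distinct coordinates have nonpositive covariance, and for Gaussian vectors this is also sufficient [9]. The central limit theorem cannot transfer the Gaussian criterion to $W_n$, because NA also constrains events of exponentially small probability. We find the criterion for large $n$. It lies strictly between these two conditions.

### 1.2 Our Contribution

#### 1.2.1 Two Obstructions

Call a nonzero vector $s$ *one-signed* if $s\ge0$ or $s\le0$, and write $\operatorname{sgn}(s)=\pm1$ accordingly. Let $\Lambda(\theta)=\log\mathbf E\,e^{\theta\cdot X}$ and
$$\Delta(s,t)=\operatorname{sgn}(s)\operatorname{sgn}(t)\,\big(\Lambda(s)+\Lambda(t)-\Lambda(s+t)\big).$$
We say that $X$ passes the **MGF test** if $\Delta(s,t)\ge0$ for all one-signed $s,t$ with disjoint supports. This is the definition of NA restricted to the functions $\operatorname{sgn}(s)e^{s\cdot x}$. Replacing $X$ by $W_n$ multiplies $\Delta$ by $n$, so if $X$ fails the test then no $W_n$ is NA. Let $\mathcal E$ be the set of $p$ in the open simplex for which $X$ passes.

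We say that a finitely supported vector $T$ passes the **support test** if, for all values $x,y$ of $T$ and all disjoint index sets $A,B$, some value $z$ of $T$ satisfies
$$z_A\ge x_A,\qquad z_B\le y_B .$$
This test is also necessary, since NA gives
$$\Pr[T_A\ge x_A,\ T_B\le y_B]\ge\Pr[T_A\ge x_A]\Pr[T_B\le y_B]>0.$$
For $T=W_n$ the support test does not depend on $p$.

#### 1.2.2 Technical Result: Negative Association in Large Samples

Away from the boundary of $\mathcal E$, no other obstruction survives in large samples. This remains true if the regrouped counts are rounded or thresholded.

**Theorem 1 (The two tests suffice).** *Let $L$ be rational and let $p$ lie in the interior of $\mathcal E$. There is $n_0$ such that, for all $n\ge n_0$ and all nondecreasing functions $h_1,\dots,h_d$, the vector*
$$T=\big(h_1(W_{n,1}),\dots,h_d(W_{n,d})\big)$$
*is NA if and only if it passes the support test.*

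The conclusion has no error term, and one $n_0$ serves all pairs of monotone functions. It gives a characterization for almost every $p$.

**Theorem 2 (Characterization).** *For every rational $L$ there is a nonzero polynomial $Q$ such that, whenever $Q(p_1,\dots,p_{m-1})\ne0$, the following are equivalent:*

1. *$W_n$ is NA for some $n$;*
2. *$W_n$ is NA for all large $n$;*
3. *$X$ passes the MGF test, and $W_n$ passes the support test for some $n$.*

**Remark 1 (Comparison with earlier work).** The closest results we know concern stochastic orders. Strict inequalities between MGFs imply stochastic domination of long IID sums. This is due to Aubrun and Nechita [2] on the line and to Fritz [8] in higher dimensions. Mu, Pomatto, Strack and Tamuz [12] proved an analogue for the Blackwell order. Our statements are modeled on theirs, and the use of large deviations follows [2, 12]. The domination theorems require the two sums to have different means, whereas NA compares $W_n$ with a decoupled vector of the same mean. We therefore have to cover every scale from Gaussian fluctuations to the edge of the support.

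The next example shows that summation can create negative association. It also shows that $n_0$ cannot be bounded in terms of $L$, and that Theorem 2 needs its exceptional set.

**Proposition 1 (Four bits).** *For $0\le a<1/3$ let*
$$\Pi(\chi)=\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3+a\chi_4(\chi_1+\chi_2+\chi_3)+\chi_1\chi_2\chi_3\chi_4 .$$
*Give $\chi\in\{-1,1\}^4$ probability $(1-\Pi(\chi)/5)/16$, and set $X_i=(1+\chi_i)/2$. Then $X$ passes both tests, but $W_n$ is not NA when $4an^2\le1$. If $a>0$, then $W_n$ is NA for all large $n$.*

**Remark 2 (Limitations).** We give no estimate of $n_0$. Since it depends on $p$, our results do not give distribution-free tail bounds for the missing mass.

#### 1.2.3 Application: Absorption

For absorption the two tests give different answers. The relevant condition is
$$p_m\le(p_i+p_m)(p_j+p_m)\qquad\text{for all }1\le i<j\le m-1.\tag{3}$$

**Corollary 1 (Absorption and its repair).** *Let $m\ge4$ and let $W_n$ be given by (2).*

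*(a) For every $p$ and every $n$, the vector $W_n$ fails to be NA.*

*(b) For every $n$, the vector $W_n$ satisfies (1) if and only if (3) holds.*

*(c) If all inequalities in (3) are strict, then for all large $n$ the rounded counts $\lfloor W_{n,i}\rfloor$ are NA, and so are the indicators $\mathbb I(W_{n,i}=0)$. If (3) fails, then for all large $n$ neither family is NA.*

So the claim questioned in [17] is false in the form (2). When the absorbed bin is light enough, rounding down makes it true in large samples.

#### 1.2.4 Application: Sampling in Batches

Suppose that each draw reveals a set of species, so that $X\in\{0,1\}^d$. Such a vector is called *Rayleigh* if $\partial_i\partial_j\Lambda\le0$ everywhere for all $i\ne j$. This means that distinct coordinates have nonpositive covariance under every exponential tilt.

**Corollary 2 (Binary batches).** *If $X\in\{0,1\}^d$ and $p$ lies in the interior of $\mathcal E$, then $W_n$ is NA for all large $n$. This applies to every Rayleigh vector with $\mathbf{Cov}(X_i,X_j)<0$ for all $i\ne j$.*

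For such $n$, Shao's comparison theorem [16] applies to any missing mass $\sum_ic_i\mathbb I(W_{n,i}=0)$ with $c_i\ge0$. Every convex function of it has expectation at most that for independent summands.

**Remark 3 (Rayleigh measures).** A Rayleigh vector is known to be NA if its coordinate sum is constant, by the argument of Feder and Mihail [7], or if it is strongly Rayleigh [4]. Pemantle [13] conjectured that the Rayleigh property alone suffices. Corollary 2 needs neither assumption, but it makes no claim about $n=1$.

With a little noise, the MGF test becomes an exact criterion even on the boundary of $\mathcal E$. Let $Z_k$ be the counts of $k$ balls thrown uniformly into $d$ bins, independently of the sample.

**Corollary 3 (Meaning of the MGF test).** *A vector $X\in\{0,1\}^d$ passes the MGF test if and only if, for every $\delta>0$, the vector $W_n+Z_{\lceil\delta n\rceil}$ is NA for all large $n$.*

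#### 1.2.5 Extension: Positive Association

A vector is *positively associated* if any two nondecreasing functions of it have nonnegative covariance. Let $\mathcal E^+$ be the set of $p$ for which $\Delta(s,t)\le0$ for all one-signed $s,t$, now with overlapping supports allowed. Here we need neither a support test nor rationality.

**Theorem 3 (Positive association in large samples).** *Let $L$ be real. If $W_n$ is positively associated for some $n$, then $p\in\mathcal E^+$. If $p$ lies in the interior of $\mathcal E^+$, then $W_n$ is positively associated for all large $n$.*

Earlier characterizations cover Gaussian vectors [14] and Lévy processes that are associated at all times [15].

## 2 Preliminaries

Let $\mu$ and $\Sigma$ be the mean and the covariance matrix of $X$. The range of $\Sigma$ is $\{Ly:\sum_jy_j=0\}$. We write $|\cdot|$ for the Euclidean norm and put
$$\langle s\rangle=\min(|s|,1),\qquad p_*=\min_jp_j,\qquad b=\max_j|\ell_j|^2 .$$
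The Hessian of $\Lambda$ is everywhere at most $bI$. Positive constants $c,C$ depend only on $L$ and $p$, and may change between occurrences. We abbreviate $\Pr[W_n\in U]$ to $P(U)$.

Both kinds of association need only be checked on indicators of increasing events. Multinomial counts are NA, and so are sums of independent NA vectors [9]. A Gaussian vector is NA if its off-diagonal covariances are nonpositive [9], and positively associated if they are nonnegative [14].

For real $\nu\ge0$ with $\sum_j\nu_j=n$, let
$$H(\nu)=\sum_j\nu_j\log\frac{\nu_j}{np_j}.$$
Then $0\le H(\nu)\le n\log(1/p_*)$. Pinsker's inequality and Stirling's formula give
$$\|\nu-np\|_1\le\sqrt{2nH(\nu)},\qquad \Pr[N=k]\ge e^{-m}n^{-(m-1)/2}e^{-H(k)}\tag{4}$$
for all such $\nu$ and all possible count vectors $k$. Agrawal [1, Theorem I.2] proved that
$$\Pr[H(N)\ge y]\le e^{-y}\Big(\frac{ey}{m-1}\Big)^{m-1}\qquad\text{for }y>m-1.\tag{5}$$
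The *rate* of a closed set $U\subset\mathbb R^d$ is $J(U)=\min\{H(\nu):L\nu\in U\}$, with $\min\emptyset=\infty$.

An *upper orthant on $A$* is a set $O=\{x:x_A\ge u_A\}$. Its *multipliers* are the vectors $s\ge0$ supported in $A$. Lower orthants and their multipliers are defined by reversing both inequalities. Put $g_O(s)=s\cdot u-n\Lambda(s)$. Since $\min_\nu\,(H(\nu)-\theta\cdot L\nu)=-n\Lambda(\theta)$, the minimax theorem gives
$$J(O)=\sup_sg_O(s),\qquad J(O\cap O')=\sup_{s,t}\big[g_O(s)+g_{O'}(t)+\varepsilon n\Delta(s,t)\big].\tag{6}$$
Here $s$ and $t$ range over the multipliers of $O$ and $O'$. The sign $\varepsilon$ is $+1$ if the orthants have the same direction and $-1$ otherwise. We set $\Delta=0$ when $s$ or $t$ vanishes.

## 3 Proofs

### 3.1 Proof of Theorem 1

We first show that interior points pass the MGF test with a uniform margin. We then use this margin for rare events, and a Gaussian limit for the others.

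**Claim 1.** *The point $p$ is interior to $\mathcal E$ if and only if there is $\gamma>0$ such that*
$$\Delta(s,t)\ge\gamma\langle s\rangle\langle t\rangle\tag{7}$$
*for all one-signed $s,t$ with disjoint supports. In that case $\Sigma_{ik}<0$ for $i\ne k$. Moreover, for disjoint nonempty $A,B$ there is $w$ in the range of $\Sigma$ whose coordinates are positive on $A$ and negative on $B$.*

*Proof of Claim.* Let $f_s=\operatorname{sgn}(s)e^{s\cdot X-\Lambda(s)}$, viewed as a function of the symbol drawn. With $\varepsilon=\operatorname{sgn}(s)\operatorname{sgn}(t)$ we have
$$\mathbf{Cov}(f_s,f_t)=\varepsilon\big(e^{-\varepsilon\Delta(s,t)}-1\big).$$
Since $\langle s\rangle\langle t\rangle\le1$, the existence of $\gamma$ is equivalent to a bound $\mathbf{Cov}(f_s,f_t)\le-c\langle s\rangle\langle t\rangle$.

Write $\operatorname{osc}$ for the maximum minus the minimum. Then
$$\operatorname{osc}f_s=\max|f_s|\cdot\big(1-e^{-\operatorname{osc}(s\cdot X)}\big),\qquad 1\le\max|f_s|\le1/p_*,\tag{8}$$
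so $\operatorname{osc}f_s\le C\langle s\rangle$. Replacing $p$ by $p'$ changes the covariance of fixed functions $f,g$ by at most $C|p-p'|\operatorname{osc}f\operatorname{osc}g$. Hence (7) implies that $p$ is interior.

Conversely, let $p$ be interior. Fix $\delta>0$ such that $p^{(j)}=(1+\delta)p-\delta e_j$ belongs to $\mathcal E$ for every $j$. Direct computation gives
$$\mathbf{Cov}_{p^{(j)}}(f,g)=(1+\delta)\Big[\mathbf{Cov}_p(f,g)-\delta\,(f(j)-\mathbf Ef)(g(j)-\mathbf Eg)\Big].\tag{9}$$
Put $\bar s=\operatorname{sgn}(s)s$ and $\bar t=\operatorname{sgn}(t)t$. The test gives $\Lambda(r\bar s-r\bar t)\ge\Lambda(r\bar s)+\Lambda(-r\bar t)$ for $r>0$. Dividing by $r$ and letting $r\to\infty$, we get
$$\max_j\,(\bar s-\bar t)\cdot\ell_j\ge\max_j\bar s\cdot\ell_j-\min_j\bar t\cdot\ell_j .$$
Thus a single symbol $j$ maximizes $f_s$ and minimizes $f_t$. The left side of (9) is nonpositive for these two functions, so this choice of $j$ yields
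$$\mathbf{Cov}_p(f_s,f_t)\le-\delta p_*^2\operatorname{osc}f_s\operatorname{osc}f_t .$$

Take $s=re_i$, $t=re_k$ and let $r\to0$. As no row of $L$ is constant, we obtain $\Sigma_{ik}<0$. If $s$ is one-signed and $s_k=0$, it follows that $|\mathbf{Cov}(s\cdot X,X_k)|\ge c|s|$, and hence $\operatorname{osc}(s\cdot X)\ge c|s|$. By (8), $\operatorname{osc}f_s\ge c\langle s\rangle$. This proves (7).

Finally, suppose that $w$ does not exist. Separation gives $s,t\ge0$, supported in $A$ and $B$ respectively and not both zero, with $\Sigma(s-t)=0$. Then $0\le s^\top\Sigma s=s^\top\Sigma t\le0$, so $\Sigma s=0$. But $(\Sigma s)_k<0$ for $k\in B$ unless $s=0$. Hence $s=0$, and likewise $t=0$, a contradiction. ∎

Next we show that rates determine probabilities up to a factor polynomial in the rate, uniformly in $n$.

**Claim 2.** *There is a constant $K$ such that the following hold for all $n$.*

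*(a) If $U$ is closed and $0\le y\le J(U)$, then $P(U)\le(2+y)^Ke^{-y}$.*

*(b) Let $O=\{x:\sigma_i(x_i-u_i)\ge0\text{ for }i\in I\}$ with signs $\sigma_i=\pm1$. Suppose that $P(O)>0$ and that some $w$ in the range of $\Sigma$ has $\sigma_iw_i>0$ for all $i\in I$. Then $P(O)\ge(2+y)^{-K}e^{-y}$ for all $y\ge J(O)$.*

*Proof of Claim.* Part (a) follows from (5), because $W_n\in U$ implies $H(N)\ge y$. For $y\le m-1$ it is trivial once $K$ is large.

For (b), let $\nu$ attain $J=J(O)$ and put $r=\sqrt{n/(1+J)}$. Let $r_0$ be a large constant.

Suppose first that $r\ge r_0$. By the assumption on $w$, the set
$$\Big\{v:\ \sum_jv_j=0,\ |v|<1,\ \sigma_i(Lv)_i>0\text{ for }i\in I\Big\}$$
contains a ball of dimension $m-1$. There are finitely many sign patterns, so its radius is at least a constant. Dilate this ball by $r$ and translate it by $\nu$. We find at least $cr^{m-1}$ integer vectors $k$ with
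$$\sum_jk_j=n,\qquad |k-\nu|\le r,\qquad Lk\in O.$$

By (4) and $r\le n/r$, every point $z$ of the segment from $\nu$ to $k$ satisfies $|z_j-np_j|\le3n/r$. So $z_j>0$ and $|\log(z_j/np_j)|\le C/r$. Integrating the derivative of $H$ along the segment gives $H(k)\le J+C$. Summing (4) over these $k$, we obtain
$$P(O)\ge c\,(r/\sqrt n)^{m-1}e^{-J}=c\,(1+J)^{-(m-1)/2}e^{-J}.$$

Now suppose that $r<r_0$, so that $n\le C(1+J)$. It suffices to find one count vector $k$ with $Lk\in O$ and $|k-\nu|\le C$. Indeed, then $H(k)\le J+C\log(n+2)$, and (4) finishes the proof.

We use the rounding argument of Cook, Gerards, Schrijver and Tardos [5]. Write the constraints $z\ge0$, $\sum_jz_j=n$ and $Lz\in O$ as $Dz\ge q$. The matrix $D$ is rational and comes from a finite list. Since $P(O)>0$, there is an integer solution $k^0$. Consider the cone of vectors $v$ such that $(Dv)_i\ge0$ in the rows where $D(\nu-k^0)$ is nonnegative, and $(Dv)_i\le0$ in the other rows. There are finitely many such cones, and each is generated by a fixed finite set of integer vectors $v_l$. Write $\nu-k^0=\sum_l\lambda_lv_l$ with $\lambda_l\ge0$, and set
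$$k=k^0+\sum_l\lfloor\lambda_l\rfloor v_l .$$
Each entry of $Dk$ lies between the corresponding entries of $Dk^0$ and $D\nu$. So $k$ is an integer solution, and $|k-\nu|\le\sum_l|v_l|\le C$. ∎

The margin (7) changes rates by a constant fraction, which will outweigh these polynomial factors.

**Claim 3.** *There are constants $\alpha,\beta>0$ with the following properties. Let $O,O'$ be upper or lower orthants on disjoint index sets, with finite rates $J,J'$.*

*(a) If their directions agree, then $J(O\cap O')\ge J+J'+\beta\min(J,J')$.*

*(b) If their directions differ, then $J(O\cap O')\le J+J'-\beta\min(J,J')$.*

*(c) If $O$ is an upper orthant on $A$, $i\notin A$ and $0<y\le J$, then*
$$J\big(O\cap\{x:x_i\ge n\mu_i-\alpha\sqrt{ny}\}\big)\ge(1+\beta)y .$$

*Proof of Claim.* Call a multiplier $s$ of $O$ *good* if $g_O(s)\ge\frac34J$, and similarly for $O'$. A good multiplier satisfies
$$J/2\le2g_O(s)-g_O(2s)=n\big(\Lambda(2s)-2\Lambda(s)\big)\le nb|s|^2 .$$
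Since $J/n\le\log(1/p_*)$, there is a constant $c_0>0$ such that $\langle s\rangle\ge c_0\sqrt{J/n}$ for all good $s$. For two good multipliers, (7) now gives
$$n\Delta(s,t)\ge\gamma c_0^2\min(J,J').$$

Part (a) follows by letting $g_O(s)\to J$ and $g_{O'}(t)\to J'$ in (6).

For (b), consider the bracket in (6) with $\varepsilon=-1$. If both multipliers are good, it is at most $J+J'-\gamma c_0^2\min(J,J')$. Otherwise it is at most $J+J'-\frac14\min(J,J')$, because $\Delta\ge0$.

For (c), take $\alpha=\gamma c_0/4$ and $\lambda=\min(c_0,\gamma c_0/(2b))$. Let $O'$ be the half-space in the statement, and let $t=\lambda\sqrt{y/n}\,e_i$. For good $s$ we have $|t|\le\langle s\rangle\le1$, and
$$g_{O'}(t)\ge-\Big(\alpha\lambda+\frac{b\lambda^2}2\Big)y\ge-\frac{\gamma c_0\lambda}2\,y,\qquad n\Delta(s,t)\ge\gamma c_0\lambda y .$$
By (6), the intersection has rate at least $J+\gamma c_0\lambda y/2$.

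All three parts hold with $\beta=\min(1/4,\ \gamma c_0^2,\ \gamma c_0\lambda/2)$. ∎

**Claim 4.** *For every $\delta>0$ the following holds for all large $n$. If $U,V$ are increasing sets that depend on disjoint sets of coordinates, and $P(U),P(V)\in[\delta,1-\delta]$, then $P(U\cap V)\le P(U)P(V)$.*

*Proof of Claim.* Suppose there are counterexamples for infinitely many $n$. We may assume that their index sets $A,B$ are fixed. Let $U_n\subset\mathbb R^A$ and $V_n\subset\mathbb R^B$ be these sets in the coordinates $(x-n\mu)/\sqrt n$.

Pass to a subsequence along which the indicators of $U_n$ and $V_n$ converge at all rational points. Let $U$ be the union of the open orthants $\{x>q\}$ over the rational $q$ that eventually belong to $U_n$. Define $V$ in the same way.

If $x_n\to x\notin\partial U$, then $\mathbb I(x_n\in U_n)\to\mathbb I(x\in U)$. This is clear for $x\in U$. If $x\notin\overline U$, choose a rational $q>x$ outside $\overline U$. Eventually $q\notin U_n$ and $x_n\le q$, so $x_n\notin U_n$. The same holds for $V$.

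Take $w$ from Claim 1. Scale it down so that $\Sigma-ww^\top$ is positive semidefinite with negative off-diagonal entries. A centered Gaussian vector with covariance $\Sigma$ can then be written as
$$G=G'+\xi w,$$
where $G'$ is Gaussian and NA, and $\xi$ is an independent standard normal variable.

A line in the strictly positive direction $w_A$ meets the boundary of an increasing set at most once. Hence $\Pr[G_A\in\partial U]=0$, and similarly $\Pr[G_B\in\partial V]=0$. By the central limit theorem and the Skorokhod representation, the events $\{G_A\in U\}$ and $\{G_B\in V\}$ have probabilities in $[\delta,1-\delta]$ and nonnegative covariance.

Conditionally on $\xi$, these events have nonpositive covariance. As $\xi$ runs over the real line, the conditional probability of the first rises from $0$ to $1$, and that of the second falls from $1$ to $0$. These two monotone functions of $\xi$ have strictly negative covariance. So the two events have strictly negative covariance, a contradiction. ∎

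We now prove the theorem. We have already seen that the support test is necessary, so assume that $T$ passes it.

Take increasing events of $T_A$ and of $T_B$, with $A,B$ disjoint. Replace each event by its complement if its probability exceeds $1/2$. Null events cause no difficulty, so we have two monotone events with probabilities in $(0,1/2]$.

An increasing event of $T_A$ is a finite union of events $\{T_A\ge\tau\}$, where $\tau$ is a value of $T_A$. The $h_i$ are nondecreasing and $W_n$ has finite support. So each of these events equals $\{W_n\in O\}$ for an upper orthant $O$ on $A$ with $P(O)>0$. Decreasing events are represented by lower orthants in the same way.

Our events thus become $\{W_n\in U\}$ and $\{W_n\in V\}$, where $U$ and $V$ are finite unions of orthants, which we call their *pieces*. Put $J=J(U)$ and $J'=J(V)$. These are the smallest rates of the respective pieces.

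By symmetry assume that $J\ge J'$. Replacing $L$ by $-L$ preserves (7), so we may also assume that $U$ is increasing. We must show that
$$\begin{aligned}P(U\cap V)&\le P(U)P(V)&&\text{if $V$ is increasing,}\\ P(U\cap V)&\ge P(U)P(V)&&\text{if $V$ is decreasing.}\end{aligned}\tag{10}$$

Claim 2(b) applies to every piece, with the vector $w$ of Claim 1 or its negative. Therefore
$$(2+J)^{-K}e^{-J}\le P(U)\le(2+J)^Ke^{-J},\tag{11}$$
and the same holds for $V$ and $J'$. Put $\eta=\min(\beta/4,\ \alpha^2/(2b))$. Let $R$ be a constant large enough for the estimates in Cases 2 and 3. It does not depend on $n$.

**Case 1: $J\le R$.** By (11), both probabilities lie between $(2+R)^{-K}e^{-R}$ and $1/2$. Claim 4, applied to $U$ and to $V$ or its complement, gives (10) for $n\ge n_0$.

**Case 2: $J>R$ and $J'\le\eta J$.** We show that conditioning on $U$ moves the coordinates in $B$ far enough down to decide $V$. Let
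$$\Gamma=\{x:\ x_i<n\mu_i-\alpha\sqrt{nJ}\text{ for all }i\in B\}.$$
Claim 3(c), applied to each piece of $U$ and each $i\in B$, gives $J(U\setminus\Gamma)\ge(1+\beta)J$. By Claim 2(a) and (11),
$$P(U\setminus\Gamma)\le e^{-\beta J/2}P(U).\tag{12}$$

Suppose that $V$ is decreasing, and let $\nu$ attain $J'$. By (4),
$$|L\nu-n\mu|\le\sqrt{2bnJ'}\le\alpha\sqrt{nJ}.$$
Since $L\nu\in V$, this shows that $\Gamma\subset V$. Then (12) gives $P(U\cap V)\ge P(U)/2\ge P(U)P(V)$.

Suppose that $V$ is increasing. If $V$ met $\Gamma$, it would contain every $x$ with $x_i\ge n\mu_i-\alpha\sqrt{nJ}$ for all $i\in B$. Chebyshev's inequality would give $P(V)\ge1-db/(\alpha^2J)>1/2$, which is excluded. So $U\cap V\subset U\setminus\Gamma$. Also
$$P(V)\ge(2+\eta J)^{-K}e^{-\eta J}\ge e^{-\beta J/2},$$
and (10) follows from (12).

**Case 3: $J>R$ and $\eta J<J'\le J$.** If $V$ is increasing, Claim 3(a) applied to all pairs of pieces gives $J(U\cap V)\ge J+J'+\beta\eta J$. Hence
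$$P(U\cap V)\le(2+3J)^Ke^{-J-J'-\beta\eta J}\le(2+J)^{-2K}e^{-J-J'}\le P(U)P(V).$$

If $V$ is decreasing, take pieces $O$ and $O'$ of rates $J$ and $J'$. The support test gives $P(O\cap O')>0$; this is its only use. By Claim 3(b), and by Claim 2(b) with the vector $w$ of Claim 1,
$$P(U\cap V)\ge(2+2J)^{-K}e^{-J-J'+\beta\eta J}\ge(2+J)^{2K}e^{-J-J'}\ge P(U)P(V).$$

This proves (10). No constant depends on the functions $h_i$, so neither does $n_0$. ∎

### 3.2 Proof of Theorem 2

**Claim 5.** *If $W_n$ passes the support test, then so does $W_{n+1}$.*

*Proof of Claim.* Let $x=x^1+\dots+x^{n+1}$ and $y=y^1+\dots+y^{n+1}$ be sums of columns of $L$. Apply the test to the sums of their first $n$ terms, obtaining a sum of columns $z^1+\dots+z^n$. Apply it again to
$$z^2+\dots+z^n+x^{n+1}\quad\text{and}\quad z^2+\dots+z^n+y^{n+1},$$
obtaining a value $z'$ of $W_n$. Then $z^1+z'$ is a value of $W_{n+1}$ that is at least $x$ on $A$ and at most $y$ on $B$. ∎

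Scale $L$ to have integer entries. In the variables $e^{s_i}$ and $e^{t_i}$, the MGF test becomes a quantified system of polynomial inequalities. By the Tarski–Seidenberg theorem, membership in $\mathcal E$ is determined by the signs of finitely many nonzero polynomials in $p_1,\dots,p_{m-1}$. Let $Q$ be their product. Every point of $\mathcal E$ at which $Q\ne0$ is interior.

So statement 3 implies statement 2, by Claim 5 and Theorem 1. Statement 2 trivially implies statement 1. Statement 1 implies statement 3 by Section 1.2.1. ∎

### 3.3 Proof of Proposition 1

We have $|\Pi|<5$ on $[-1,1]^4$. So $X$ has full support, and every $W_n$ passes the support test.

With $r_i=\tanh(\theta_i/2)$, the function $e^{\theta_iX_i}$ is a positive multiple of $1+r_i\chi_i$, and
$$\varphi(r):=\mathbf E\prod_i(1+r_i\chi_i)=1-\Pi(r)/5\in(0,2).$$
Take $\theta=s+t$, where $s$ and $t$ are supported in complementary sets $A$ and $B$. Let $\varepsilon=\operatorname{sgn}(s)\operatorname{sgn}(t)$, and let $r_A$ denote $r$ with the coordinates outside $A$ set to zero. Then
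$$\Delta(s,t)=\varepsilon\log\frac{\varphi(r_A)\varphi(r_B)}{\varphi(r)} .$$
We check that
$$F:=5\varepsilon\big(\varphi(r_A)\varphi(r_B)-\varphi(r)\big)\ge a\|r_A\|_1\|r_B\|_1 .$$

If one part is a singleton, $F$ is the sum of the absolute values of the terms of $\Pi(r)$ that involve both parts. The bound follows. Otherwise we may take $A=\{1,2\}$ by symmetry, and then
$$\begin{aligned}F&\ge(|r_1|+|r_2|)(|r_3|+a|r_4|)-(1+a/5)|r_1r_2r_3r_4|\\&\ge(|r_1|+|r_2|)\big(|r_3|/3+a|r_4|\big).\end{aligned}$$
This gives the bound because $a<1/3$.

Therefore $\Delta(s,t)\ge F/10\ge ca\langle s\rangle\langle t\rangle$. So $X$ passes the MGF test, and for $a>0$ Claim 1 and Theorem 1 apply.

Now let $S_i=2W_{n,i}-n$. The function $f=n^2(S_1+S_2+S_3)-S_1S_2S_3$ is nondecreasing on $[-n,n]^3$, and
$$\mathbf{Cov}(f,S_4)=\frac n5\Big(1-3an^2-\frac{3a(n-1)}5\Big).$$
This is positive when $4an^2\le1$. ∎

### 3.4 Proof of Corollary 1

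Here $d=m-1\ge3$, $\ell_i=e_i$ for $i\le d$, and $\ell_m=(1/d,\dots,1/d)$.

(a) The event $\{W_{n,1}>n-1,\ W_{n,2}>0\}$ has positive probability, since it occurs when $N_1=n-1$ and $N_m=1$. It is impossible when $N_m=0$, so it excludes the event $\{W_{n,3}=0\}$. That event also has positive probability, so the support test fails.

(b) Assume (3), and let $s,t$ be one-signed with disjoint supports. Put $f=|e^{s\cdot X}-1|$ and $g=|e^{t\cdot X}-1|$. Since $X\ge0$, the MGF test asks that $\mathbf Efg\le\mathbf Ef\,\mathbf Eg$.

The product $fg$ vanishes except at the symbol $m$. If $i$ maximizes $|s_i|$ and $j$ maximizes $|t_j|$, then $i\ne j$, $f(i)\ge f(m)$ and $g(j)\ge g(m)$. Thus
$$\mathbf Efg=p_mf(m)g(m)\le(p_i+p_m)f(m)\cdot(p_j+p_m)g(m)\le\mathbf Ef\,\mathbf Eg .$$
So $p\in\mathcal E$, and (1) follows by splitting off one coordinate at a time.

Conversely, take $\theta=-r(e_i+e_j)$ in (1) and let $r\to\infty$. This gives
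$$1-p_i-p_j-p_m\le(1-p_i-p_m)(1-p_j-p_m),\tag{13}$$
which is a rearrangement of (3).

(c) If (3) is strict, then $p$ is interior to $\mathcal E$ by the proof of (b). It remains to check the support test for disjoint nonempty $A,B$.

Any value $x$ of $\lfloor W_n\rfloor$ is an integer vector with $\sum_{i\in A}x_i\le n$. So some sample drawn entirely from $A$ has $W_{n,A}\ge x_A$ and $W_{n,B}=0$. For the indicators $\mathbb I(W_{n,i}>0)$ and $n\ge d$, use a sample whose set of symbols is exactly $A$. Theorem 1 applies to both families, and complementing all indicators preserves NA.

If (3) fails, then (13) fails for some pair $i,j$. We have
$$\Pr[W_{n,i}=W_{n,j}=0]=(1-p_i-p_j-p_m)^n,\qquad\Pr[W_{n,i}<1]\le Cn^d(1-p_i-p_m)^n,$$
and likewise for $j$. In either family, the events that bins $i$ and $j$ are empty therefore have positive covariance for all large $n$. ∎

### 3.5 Proof of Corollary 2

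For binary vectors the MGF test implies the support test. Given values $x,y$ and disjoint $A,B$, let $I=\{i\in A:x_i=1\}$ and $I'=\{i\in B:y_i=0\}$. If either set is empty, one of $x,y$ serves as $z$. Otherwise apply the MGF test to $s=r\mathbf 1_I$ and $t=-r\mathbf 1_{I'}$, and let $r\to\infty$. This gives
$$\Pr[X_I=1,\ X_{I'}=0]\ge\Pr[X_I=1]\Pr[X_{I'}=0]>0 .$$
The first statement now follows from Claim 5 and Theorem 1.

For a Rayleigh vector, use the identity
$$\Delta(s,t)=-\int_0^1\!\!\int_0^1\sum_{i\ne j}|s_i||t_j|\,\partial_i\partial_j\Lambda(us+vt)\,du\,dv .$$
The mixed derivatives are nonpositive everywhere. By the assumption on covariances, they are at most $-c$ on a ball of some radius $2\rho\le2$ about the origin. Restricting the integral to $u\le\rho\langle s\rangle/|s|$ and $v\le\rho\langle t\rangle/|t|$ gives (7). By Claim 1, $p$ is interior. ∎

### 3.6 Proof of Corollary 3

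The function $\Delta$ is additive over independent summands. If the noisy sums are NA, then $n\Delta_X+\lceil\delta n\rceil\Delta_{Z_1}\ge0$. Divide by $n$, and let $n\to\infty$ and then $\delta\to0$. This gives $\Delta_X\ge0$.

Conversely, let $X$ pass the MGF test, and fix an integer $r\ge1/\delta$. The vector $Z_1$ is Rayleigh with negative covariances, so it satisfies (7). Hence the two blocks $W_r+Z_1$ and $W_{r+1}+Z_1$ satisfy (7) too. They also pass the support test, because their binary summands do and the test is preserved by independent sums.

By Claim 1 and Theorem 1, there is $q_0$ such that any sum of at least $q_0$ independent copies of one of these blocks is NA. Every large $n$ can be written as $qr+q'(r+1)$ with $q,q'\ge q_0$. The corresponding blocks use $q+q'\le\delta n$ balls. So $W_n+Z_{\lceil\delta n\rceil}$ is an independent sum of two NA vectors and the multinomial counts of the remaining balls, and is therefore NA. ∎

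### 3.7 Proof of Theorem 3

Necessity follows by testing exponentials. For sufficiency we follow Section 3.1 with $A=B=\{1,\dots,d\}$, and list the changes.

*Claim 1.* The test gives $\Lambda(r\mathbf 1)\ge\sum_i\Lambda(re_i)$ for all real $r$. Letting $r\to\pm\infty$ shows that $L$ has a coordinatewise largest column $\ell^+$ and a smallest column $\ell^-$. Every $f_s$ is maximal at $\ell^+$. Using this symbol in (9) gives
$$\mathbf{Cov}(f_s,f_t)\ge\delta p_*^2\operatorname{osc}f_s\operatorname{osc}f_t .$$
As before, it follows that all entries of $\Sigma$ are positive, and then that $-\Delta(s,t)\ge\gamma\langle s\rangle\langle t\rangle$ for all one-signed $s,t$. We take the strictly positive vector $w=\Sigma\mathbf 1$.

*Claim 2.* Only upper and lower orthants are needed, and rationality was used only to round $\nu$. Now round every coordinate of $\nu$ down. Give the remainder to $\ell^+$ for an upper orthant, and to $\ell^-$ for a lower one.

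*Claim 3.* Formula (6) does not need disjoint index sets. Since $\Delta$ has changed sign, the conclusions of (a) and (b) are exchanged. Part (c) holds for every $i$ with the half-space $\{x_i\le n\mu_i+\alpha\sqrt{ny}\}$, using $t=-\lambda\sqrt{y/n}\,e_i$.

*Claim 4.* Scale $w$ so that $\Sigma-ww^\top$ is positive semidefinite with positive entries. Then $G'$ is positively associated, and both conditional probabilities rise from $0$ to $1$ with $\xi$. The claim holds with its inequality reversed.

*The three cases.* We now need (10) with both inequalities reversed. Case 1 uses the new Claim 4.

In Case 2 take $\Gamma=\{x:x_i>n\mu_i+\alpha\sqrt{nJ}\text{ for all }i\}$, so that (12) holds. The Pinsker estimate shows that $\Gamma\subset V$ when $V$ is increasing. The Chebyshev estimate shows that $\Gamma\cap V=\emptyset$ when $V$ is decreasing. The required inequalities follow as before.

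In Case 3 the two displayed estimates are exchanged. The lower estimate concerns two upper orthants of positive probability. Their intersection is an upper orthant containing $n\ell^+$, so it has positive probability and Claim 2(b) applies. ∎

## References

[1] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66, 2020. arXiv:1904.02291.

[2] G. Aubrun and I. Nechita. Stochastic domination for iterated convolutions and catalytic majorization. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 45, 2009.

[3] A. Ben-Hamou, S. Boucheron and M. I. Ohannessian. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. *Bernoulli*, 23, 2017.

[4] J. Borcea, P. Brändén and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the American Mathematical Society*, 22, 2009.

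[5] W. Cook, A. M. H. Gerards, A. Schrijver and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

[6] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 13, 1998.

[7] T. Feder and M. Mihail. Balanced matroids. In *STOC*, 1992.

[8] T. Fritz. The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655.

[9] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11, 1983.

[10] B. Y. S. Khanloo and G. Haffari. Novel Bernstein-like concentration inequalities for the missing mass. In *UAI*, 2015. arXiv:1503.02768.

[11] D. McAllester and L. Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4, 2003.

[12] X. Mu, L. Pomatto, P. Strack and O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica*, 89, 2021.

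[13] R. Pemantle. Towards a theory of negative dependence. *Journal of Mathematical Physics*, 41, 2000.

[14] L. D. Pitt. Positively correlated normal variables are associated. *Annals of Probability*, 10, 1982.

[15] G. Samorodnitsky. Association of infinitely divisible random vectors. *Stochastic Processes and their Applications*, 55, 1995.

[16] Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. *Journal of Theoretical Probability*, 13, 2000.

[17] M. Skorski. Revisiting concentration of missing mass. arXiv:2005.10018, 2020.
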